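\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Subsidy Paradox Is the Rule for an Unrestricted Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An institution whose classifier is easier for one social group to manipulate may offer to cover the other group's costs. Hu, Immorlica, and Vaughan gave one-dimensional examples in which such a subsidy benefits only the institution. We show that for a learner who designs her procedure optimally, this is what always happens. We consider two groups with unequal linear costs and a common monotone standard of qualification. The learner may use any group-blind procedure, with lotteries and repeated testing, and any scheme for reimbursing the disadvantaged group. We solve this game exactly: two sittings of a test suffice, and equilibrium payoffs minimize an explicit functional over a lattice. We then prove that in every dimension, for all feature distributions and error penalties, \emph{the option to subsidize makes no candidate in either group better off}. When the groups have densities with a common support, it makes a positive mass of candidates strictly worse off whenever it benefits the learner. This is so even though the subsidy eliminates all false negatives, and even if the learner gives weight to candidates' welfare. Money can also be used to the opposite effect: the option to pay group-blind cash makes \emph{every} candidate weakly better off. Examples show that the result on subsidies fails without lotteries, without a common standard, or with a third group.
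\end{abstract}

\section{Introduction}

A published classifier tells its subjects what to buy. Applicants purchase test preparation and borrowers rearrange their accounts, and those for whom this is cheap come to look more qualified than their equals. A natural response is to help the others pay. A college can offer free coaching to low-income applicants while continuing to judge everyone by one rule.

Hu, Immorlica, and Vaughan \cite{hiv} modeled this situation as a game between a learner and two groups with unequal manipulation costs. They found that the learner's errors favor the advantaged group. They also found a paradox: in some instances, a learner who can subsidize the disadvantaged group raises her threshold so far that no candidate gains and some lose. Their instances have one feature, a deterministic threshold, and a subsidy of a prescribed form. It is therefore reasonable to hope that the paradox comes from unlucky parameters or from crude tools, and that it would disappear under a well-designed classifier and a well-targeted subsidy. This paper asks, \emph{``Who gains from a subsidy when the learner makes the best possible use of it?''}

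Only the learner does. We let her use any finite interactive procedure that does not condition decisions on group membership, and any rule for reimbursing documented manipulation by the disadvantaged group. We compare equilibrium payoffs with and without reimbursement, holding her other powers fixed. In any dimension and for any distributions, every candidate's payoff is weakly lower when subsidies are available, and it falls further as they become cheaper for the learner (Theorem~\ref{thm:harm}). When the groups have densities with a common support, the learner cannot gain from subsidies without some qualified candidates strictly losing. An audit of error rates would record a success, since whenever subsidies benefit the learner, every qualified member of both groups is admitted.

The reason is that a subsidy replaces something the learner would otherwise have to give away. To admit a qualified disadvantaged candidate without paying, she must set a hurdle that this candidate can afford. Such a hurdle leaves a surplus to an advantaged candidate with the same features. The surplus spreads to everyone who can imitate that candidate, and it permits lower hurdles for better-qualified candidates of both groups. With a subsidy she can set a higher hurdle and pay the difference, leaving the recipient nothing. We show that, as far as payoffs are concerned, \emph{giving the learner the option to subsidize is exactly the same as making her care less about false negatives}.

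This equivalence also points to a remedy. If the learner can pay cash to candidates regardless of group, she uses it to persuade unqualified candidates not to manipulate. For payoffs, this is the same as making her care less about false positives, and every candidate weakly gains (Theorem~\ref{thm:help}).

Comparing regimes candidate by candidate requires solving a screening problem in which both a feature vector and a cost function are private. We show that the learner's problem reduces to choosing the two groups' payoff functions subject to a few inequalities, and that every such choice can be implemented with two sittings (Theorem~\ref{thm:reduce}). The solutions form a lattice, so one equilibrium is preferred by all candidates at once (Theorem~\ref{thm:lattice}). For a finite population it can be computed in polynomial time.

Our theorems concern this unrestricted learner and assume that the two groups are held to the same standard. They do not cover the deterministic classifiers or the group-specific labels of \cite{hiv}, and Proposition~\ref{prop:limits} shows that subsidies can help someone if lotteries are forbidden or standards differ.

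\subsection{Related Work}

Strategic classification was formulated as a Stackelberg game by Br\"uckner and Scheffer \cite{bs} and Hardt et al.\ \cite{hardt}. Its unequal effects were identified by Hu et al.\ \cite{hiv}, whose cost model we adopt, and by Milli et al.\ \cite{milli}. Later work constrains the learner to limit disparities in costs \cite{kc} or the worst group's error \cite{diana}. Subsidies have been shown to be useful when they finance real investment \cite{liu} or recourse \cite{chen}. For subsidies to pure manipulation, the closest result that we know of remains the existence theorem of \cite{hiv}.

Several papers enlarge the learner's strategy space. Braverman and Garg \cite{bg} show the value of randomized classifiers. Beyhaghi et al.\ \cite{bey} find the optimal admission lottery for two skill levels and private effort budgets. Sequences of tests are studied by Cohen et al.\ \cite{cohen} and by Qiu and Shan \cite{qs}. In economics, Frankel and Kartik \cite{fk19,fk22} analyze signaling and linear rules under private gaming ability. Perez-Richet and Skreta \cite{ps22,ps24} design optimal tests and approval mechanisms for a falsifiable score. Like them, we find that approving some unqualified candidates can deter manipulation. Qian and Yu \cite{qy} allow private gaming ability and arbitrary randomized rules, and obtain asymptotically optimal ones as that ability becomes dispersed. These papers do not study the incidence of subsidies.

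Our tools have well-known antecedents. Screening through wasteful hurdles goes back to Nichols and Zeckhauser \cite{nz}, and Tokarski \cite{tok} uses menus of instruments whose relative costs differ across people. Treating payoff functions as the design variable is standard in multidimensional screening \cite{rc}. The exchange argument behind our weak comparisons is due to Topkis \cite{topkis}. What is new is the reduction that makes this argument apply to the subsidy problem, the resulting incidence theorems, and the proof that they are strict.

\section{Model Formalization}

A candidate has unmanipulated features $x\in\R^d$ and belongs to the advantaged group $A$ or the disadvantaged group $B$. Group $m$ has population share $p_m>0$ and an arbitrary Borel feature distribution $\mathcal D_m$, and we write $\mu_m=p_m\mathcal D_m$. A member of group $m$ can move from $x$ to any $y\ge x$, in the componentwise order, at cost $c_m(y)-c_m(x)$, where
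\[
c_m(x)=\sum_{i=1}^d c_{m,i}x_i,\qquad 0<c_{A,i}<c_{B,i}.
\]
The population may lie in a bounded set, but manipulated features have no ceiling. Put
\[
\rho=\max_i\frac{c_{A,i}}{c_{B,i}},\qquad \rl=\min_i\frac{c_{A,i}}{c_{B,i}},\qquad \kappa=\frac{1-\rho}{\rho}.
\]
Fix a feature attaining $\rho$ and call it the \emph{most equal} feature. Fix one attaining $\rl$ and call it the \emph{least equal}. The two may coincide.

A candidate of either group is qualified if $x\in P$, where $P$ is a Borel set that is closed upward: $x\in P$ and $y\ge x$ imply $y\in P$. Every halfspace with nonnegative weights is such a set. We write $N=\R^d\setminus P$.

\begin{definition}[Policy]
A policy has finitely many \emph{sittings}. Before each one, the candidate may raise her features. At the sitting she displays her current features and sends a message, and the learner replies, possibly at random. At the end, the record determines, possibly at random,
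\begin{enumerate}
\item a decision to admit or reject;
\item a nonnegative \emph{cash payment}, which the candidate receives whatever her group;
\item a \emph{subsidy} between $0$ and $c_B(y_{\rm last})-c_B(y_{\rm first})$, which she receives only if she is in group $B$. Here $y_{\rm first}$ and $y_{\rm last}$ are her first and last displays.
\end{enumerate}
Apart from the collection of the subsidy, nothing depends on group membership.
\end{definition}

A subsidy thus reimburses some or all of the manipulation that the learner can document. Manipulation before the first sitting is hidden from her. The proportional and flat subsidies of \cite{hiv} are policies with two sittings in which the decision ignores the first.

\begin{definition}[Unrestricted Strategic Classification Game]
The learner commits to a policy and each candidate best-responds. For a member of group $m$ at $x$, let $q_m(x)$ be her probability of admission, $b_m(x)$ her expected cash, and $t_m(x)$ her expected manipulation cost. Let $r(x)$ be the expected subsidy of a member of $B$. Payoffs are
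\[
U_A=q_A+b_A-t_A,\qquad U_B=q_B+b_B+r-t_B .
\]
An \emph{outcome} is a policy together with a best response for every $x\in\R^d$ and each group, such that these quantities are finite and measurable for the completion of $\mu_A+\mu_B$. The learner's penalty is
\[
\Lambda=\sum_{m\in\{A,B\}}\int(\ell_m-\theta_mU_m)\,d\mu_m,
\]
where
\begin{align*}
\ell_A&=C_{FP}\,q_A\one_N+C_{FN}(1-q_A)\one_P+\nu b_A,\\
\ell_B&=C_{FP}\,q_B\one_N+C_{FN}(1-q_B)\one_P+\nu b_B+\lambda r .
\end{align*}
An \emph{equilibrium} is an outcome that minimizes $\Lambda$.
\end{definition}

The error penalties $C_{FP},C_{FN}$ are positive. The prices $\lambda,\nu\in(0,\infty]$ measure how much the learner dislikes paying subsidies and cash. A price of $\infty$ means that the payment is forbidden, and we read $\infty\cdot0$ as $0$. The weights $\theta_A,\theta_B\ge0$ measure her concern for the candidates. The objective of \cite{hiv} corresponds to $\theta_A=\theta_B=0$ and $\nu=\infty$. Statements about all candidates are meant up to a set of population measure zero.

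\subsubsection*{Remark on the learner's concern for candidates}
In every regime that we compare, we assume
\begin{equation}\label{eq:standing}
\theta_A<\nu,\qquad \theta_B<\min\{\lambda,\ \nu,\ C_{FN}/\kappa\}.
\end{equation}
This always holds when $\theta_A=\theta_B=0$. The bounds involving $\lambda$ and $\nu$ say that the learner does not wish simply to give money away. The last bound follows from $\theta_B<\lambda$ when $\lambda<C_{FN}/\kappa$, which is the range in which subsidies will turn out to matter. The learner may therefore value a unit of a disadvantaged candidate's payoff almost as highly as a unit of her own funds.

\subsubsection*{Remark on costs}
Theorems~\ref{thm:reduce} and~\ref{thm:lattice} and the first parts of Theorems~\ref{thm:harm} and~\ref{thm:help} use only two properties of the costs. Every move has a cost ratio between $\rl$ and $\rho$, and from every point there are moves of every cost attaining each extreme. These results therefore also hold for nonlinear proportional costs $c_A=\rho c_B$, with $c_B$ continuous, nondecreasing, and unbounded above.

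\section{Equilibrium Analysis}

The two prices will enter the solution only through the \emph{effective penalties}
\begin{equation}\label{eq:K}
K_{FN}=\min\{C_{FN},\kappa\lambda\},\qquad K_{FP}=\min\{C_{FP},\nu\}.
\end{equation}
Writing $s_+=\max\{s,0\}$, we also use the functions
\[
S(u)=\Big(1-\frac{u}{1-\rho}\Big)_+,\qquad G(u)=\Big(\frac u\rho-\kappa\Big)_+,\qquad Q(u,v)=\frac{u-\rl v}{1-\rl}.
\]
To interpret them, suppose that the learner wants to hold an $A$ candidate to payoff $u$ while admitting a $B$ candidate with the same features. She can demand an increase in the most equal feature that costs the former $1-u$. It costs the latter $(1-u)/\rho$. If $u\ge1-\rho$, the $B$ candidate can afford this and keeps $G(u)$. Otherwise the learner must either reimburse her $\kappa S(u)$, or lower the hurdle and reject her with probability $S(u)$. The cheaper choice costs $K_{FN}S(u)$. Finally, for $v\le u$, $Q(u,v)$ is the smallest award that can give the $A$ candidate payoff $u$ without offering the $B$ candidate more than $v$.

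\subsection{One-dimensional Features}\label{sec:one}

With a single feature and a common distribution, the equilibrium has a closed form.

\begin{proposition}[Equilibrium Payoffs in One Dimension]\label{prop:one}
Let $d=1$, $c=c_{A,1}$, $P=[\tau,\infty)$, and $\theta_A=\theta_B=0$. Suppose that $\mathcal D_A=\mathcal D_B=\mathcal D$ has a density that is positive on $[\tau-1/c,\tau+1/c]$. Let $h$ be the unique solution in $(0,1-\rho)$ of
\begin{equation}\label{eq:h}
K_{FP}\min\{1-\rho,p_A\}\;\mathcal D\big([\tau-\tfrac hc,\tau]\big)=K_{FN}\,p_B\;\mathcal D\big([\tau,\tau+\tfrac{1-\rho-h}{c}]\big).
\end{equation}
In the equilibrium that is best for all candidates, an $A$ candidate at $x$ has payoff
\[
u(x)=\min\{1,(h+c(x-\tau))_+\}.
\]
A qualified $B$ candidate has payoff $G(u(x))$. An unqualified one has payoff $u(x)$ if $p_A\ge1-\rho$, and $0$ otherwise.
\end{proposition}

The solution $h$ of \eqref{eq:h} is strictly increasing in $K_{FN}/K_{FP}$. Hence subsidies at \emph{any} price $\lambda<C_{FN}/\kappa$ lower $h$. Nobody gains, and a positive mass of each group strictly loses.

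\subsection{General $d$-Dimensional Feature Vectors}\label{sec:general}

In general the payoff need not be constant along the boundary of $P$, and no single number describes the learner's choice. We can nevertheless identify the payoff functions among which she chooses.

\begin{definition}[Admissible pair]
A pair of measurable functions $u,v:\R^d\to[0,1]$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $u-c_A$ and $v-c_B$ are nonincreasing;
\item[(A2)] $v\le u\le1-\rl+\rl v$;
\item[(A3)] $v\le G(u)$ on $P$.
\end{enumerate}
Its \emph{reduced penalty} is
\[
L(u,v)=K_{FP}F(u,v)+K_{FN}E(u)-\theta_A\int u\,d\mu_A-\theta_B\int v\,d\mu_B,
\]
where
\[
F(u,v)=\int_NQ(u,v)\,d\mu_A+\int_Nv\,d\mu_B,\qquad E(u)=\int_PS(u)\,d\mu_B .
\]
\end{definition}

Condition (A1) says that hidden manipulation does not pay. Condition (A2) is equivalent to $u\le Q(u,v)\le1$. Condition (A3) is not forced by incentives, but we will see that an optimal learner obeys it. None of the conditions involves the prices, the penalties, or the distributions.

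Each admissible pair defines a \emph{two-sitting policy}. A candidate who first displays $z$ chooses one of two tracks. In what follows, $u$ and $v$ are evaluated at $z$.
\begin{description}
\item[Track 1.] The award is $a_1=1$ if $z\in P$, and $a_1=Q(u,v)$ if $z\in N$. She must raise the least equal feature by the amount that costs an $A$ candidate $a_1-u$. There is no subsidy.
\item[Track 2.] If $z\in N$, the award is $a_2=v$, with no requirement and no subsidy. If $z\in P$, the award and subsidy are
\[
(a_2,r)=\begin{cases}(1-S(u),\,0)&\text{if }C_{FN}\le\kappa\lambda,\\ (1,\,\kappa S(u))&\text{otherwise,}\end{cases}
\]
and she must raise the most equal feature by the amount that costs a $B$ candidate $a_2+r-v$.
\end{description}
A candidate whose second display is not the required one receives nothing. Awards are probabilities of admission, except that if $z\in N$ and $\nu<C_{FP}$, the candidate is rejected and receives her award in cash.

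\begin{theorem}[Solution of the Unrestricted Game]\label{thm:reduce}
\leavevmode
\begin{enumerate}
\item[(a)] For every admissible pair, its two-sitting policy has an outcome with $U_A=u$, $U_B=v$, and $\Lambda=L(u,v)$.
\item[(b)] There is a $\delta>0$ such that for every outcome of every policy, some admissible pair satisfies $u\le U_A$, $v\le U_B$, and
\[
\Lambda\ge L(u,v)+\delta\int(U_A-u)\,d\mu_A+\delta\int(U_B-v)\,d\mu_B .
\]
\end{enumerate}
Consequently, the equilibrium payoff profiles are exactly the minimizers of $L$ over admissible pairs.
\end{theorem}

The full proof, like all our proofs, is in the appendix. Its main step concerns (A3). The expense of admitting a qualified $B$ candidate falls with $U_A$ but rises with $U_B$. A change in that expense therefore appears to push the two groups' payoffs in opposite directions. However, a qualified candidate cannot manipulate her way out of $P$. The learner can thus lower $U_B$ to at most $G(U_A)$ throughout $P$ without creating any new incentive to manipulate. After she does so, the expense depends on $U_A$ alone.

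The integrand of $L$ is now a function of $u(x)$ plus a function of $v(x)$, and admissibility is preserved by pointwise maxima and minima. These two facts give the equilibria a simple structure.

\begin{theorem}[Candidates Agree on the Best Equilibrium]\label{thm:lattice}
An equilibrium exists. There is a \emph{candidate-best} equilibrium, in which every candidate's payoff is at least her payoff in any other equilibrium, and likewise a \emph{candidate-worst} one. With the other parameters fixed, equilibrium payoffs are unique for Lebesgue-almost every $(\theta_A,\theta_B)$ satisfying \eqref{eq:standing}.
\end{theorem}

\begin{corollary}\label{cor:lp}
For a finite labeled population with rational data, the candidate-best equilibrium payoffs can be computed in time polynomial in the input size.
\end{corollary}

\subsubsection*{Remark on ties}
Our definition of equilibrium resolves candidates' ties in the learner's favor. Ties can be removed at arbitrarily small cost. Consider the constant menu in which Track 1 awards $1$ for a move in the least equal feature that costs $A$ exactly $\rl$, and Track 2 awards $(1-\rl)/2$ for nothing. Average the awards, requirements, and subsidies of a two-sitting policy with those of this menu, with weights $1-\eps$ and $\eps$. Each group then strictly prefers to complete its own track, and hidden manipulation is strictly unprofitable. Payoffs and penalty change by $O(\eps)$.

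\subsubsection*{Remark on one-shot classifiers}
Suppose that the most and least equal features measure pure effort, so that every candidate's unmanipulated value of them is $0$. The first display can then be read off the second. If both tracks require the same second display, their incentive constraints give $a_2\le a_1\le a_2+r$. Since $r>0$ only when $a_2=1$, the awards agree and the tracks can be merged. In this case an ordinary randomized classifier, with payments that depend on the presented features, attains the optimum, and our results apply to it as well.

\section{Learner Subsidy Strategies}\label{sec:subs}

\subsection{The Form of Optimal Subsidies}

Judged by its effect on classification, an optimal subsidy does just what its advocates would want.

\begin{corollary}\label{cor:form}
In every equilibrium, all qualified members of $A$ are admitted with certainty. If $\kappa\lambda>C_{FN}$, no subsidy is paid. If $\kappa\lambda<C_{FN}$, all qualified members of $B$ are also admitted with certainty. In every case, each candidate who receives a subsidy is qualified and has payoff exactly zero.
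\end{corollary}

The money goes only to qualified candidates, and it secures their admission. But it is entirely spent on the hurdle. Any gain to candidates would therefore have to come from the way the learner treats those whom she does not pay.

\subsection{Candidate Welfare Under Subsidy Plans}

Our main theorem shows that there is no such gain. Say that the population is \emph{continuous} if $\mathcal D_A$ and $\mathcal D_B$ have Lebesgue densities that are positive on the same set. No smoothness of the densities is required.

\begin{theorem}[Subsidies help no candidate]\label{thm:harm}
Fix any dimension, costs, qualified set, distributions, error penalties, welfare weights, and price of cash. Let $\lambda'<\lambda\le\infty$.
\begin{enumerate}
\item[(a)] Every candidate in both groups has a weakly lower payoff in the candidate-best equilibrium at subsidy price $\lambda'$ than in the one at price $\lambda$. The same holds for the candidate-worst equilibria.
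\item[(b)] If the population is continuous and the learner's equilibrium penalty is strictly lower at $\lambda'$, then a positive mass of qualified candidates have strictly lower candidate-best payoffs at $\lambda'$.
\end{enumerate}
\end{theorem}

Taking $\lambda=\infty$ compares a world with subsidies to one without. A single equilibrium without subsidies is then weakly preferred, by every candidate, to every equilibrium with subsidies at every price. Finite $\lambda$ covers a sponsor who matches the learner's spending on subsidies. A more generous match can only lower candidates' payoffs.

\begin{example}
Let $c_A(x)=3x$, $c_B(x)=4x$, and $\lambda=3/4$, as in the linear example of \cite{hiv}. Let both groups be uniform on $[0,1]$ with equal shares, and set $\tau=1/2$, $C_{FP}=C_{FN}=1$, $\theta_A=\theta_B=0$, and $\nu=\infty$. Equation \eqref{eq:h} gives $h=K_{FN}/(2+4K_{FN})$.

Allowing subsidies lowers $K_{FN}$ from $1$ to $1/4$, and $h$ from $1/6$ to $1/12$. False negatives disappear, false positives become rarer, and the learner's penalty is halved from $1/144$ to $1/288$. Group $B$ receives an average subsidy of $1/162$. Its average payoff falls by $1/32$, about five times that amount. The average payoff of group $A$ falls by $1/36$.
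\end{example}

The same reasoning identifies interventions that cannot harm anyone.

\begin{theorem}[Group-blind cash harms no candidate]\label{thm:help}
\leavevmode
\begin{enumerate}
\item[(a)] Every candidate's payoff, in both the candidate-best and the candidate-worst equilibrium, weakly rises when $\nu$ or $C_{FP}$ falls, and when $C_{FN}$, $\theta_A$, or $\theta_B$ rises.
\item[(b)] Suppose that the population is continuous, and that the candidate-best equilibrium at cash price $\nu$ rejects or subsidizes a positive mass of qualified members of $B$. Then any price $\nu'<\min\{\nu,C_{FP}\}$ strictly raises the candidate-best payoffs of a positive mass of candidates.
\end{enumerate}
\end{theorem}

The optimal policy pays cash only to candidates whom it rejects. Doing so makes it cheaper to leave surplus near the boundary of $P$, so the learner lowers the hurdles facing qualified candidates. A regulator can obtain a similar effect by penalizing false negatives, but \eqref{eq:K} shows that subsidies put a ceiling on this remedy. Once $C_{FN}\ge\kappa\lambda$, no further increase in $C_{FN}$ changes anyone's payoff.

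Finally, we show that the main hypotheses of Theorem~\ref{thm:harm} are needed.

\begin{proposition}\label{prop:limits}
The option to subsidize can strictly raise some candidates' payoffs, even with $d=1$, after any one of the following changes to the model: (a) lotteries are forbidden; (b) group $B$ has a lower qualification threshold than group $A$; (c) there are three groups.
\end{proposition}

\section{Discussion}

One might have expected better design to cure the subsidy paradox. In our model, optimal design makes it universal. The surplus that candidates keep is a concession that the learner makes in order to reach qualified people with high costs. A subsidy gives her another way to reach them, and she withdraws part of the concession.

This matters for how such programs are evaluated. A subsidy can equalize false negative rates at zero and reach only deserving recipients while leaving no candidate better off. Error rates miss the harm because they do not record what admission costs those who obtain it. A society may of course value the admission of qualified disadvantaged candidates for reasons beyond their own payoffs. Our results say that the case for a learner-designed subsidy must rest on reasons of that kind.

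The conclusions apply to subsidies whose terms the learner controls and to manipulation that has no value of its own. They do not address entitlements whose terms are fixed by someone else, or spending that improves true qualifications. With more than two cost types the candidate-by-candidate comparison can fail, and it is open which conditions on the distribution of costs restore it.

\begin{thebibliography}{99}
\bibitem{hiv} L.~Hu, N.~Immorlica, and J.~Wortman Vaughan. The disparate effects of strategic manipulation. In \emph{FAT*}, 2019. arXiv:1808.08646.
\bibitem{bs} M.~Br\"uckner and T.~Scheffer. Stackelberg games for adversarial prediction problems. In \emph{KDD}, 2011.
\bibitem{hardt} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.
\bibitem{milli} S.~Milli, J.~Miller, A.~D.~Dragan, and M.~Hardt. The social cost of strategic classification. In \emph{FAT*}, 2019.
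\bibitem{kc} V.~Keswani and L.~E.~Celis. Addressing strategic manipulation disparities in fair classification. arXiv:2205.10842, 2022.
\bibitem{diana} E.~Diana, S.~Sharifi-Malvajerdi, and A.~Vakilian. Minimax group fairness in strategic classification. arXiv:2410.02513, 2024.
\bibitem{liu} L.~T.~Liu, A.~Wilson, N.~Haghtalab, A.~T.~Kalai, C.~Borgs, and J.~Chayes. The disparate equilibria of algorithmic decision making when individuals invest rationally. In \emph{FAT*}, 2020.
\bibitem{chen} Y.~Chen, A.~Estornell, Y.~Vorobeychik, and Y.~Liu. To give or not to give? The impacts of strategically withheld recourse. arXiv:2504.05891, 2025.
\bibitem{bg} M.~Braverman and S.~Garg. The role of randomness and noise in strategic classification. In \emph{FORC}, 2020.
\bibitem{bey} H.~Beyhaghi, M.~K.~Camara, J.~Hartline, A.~Johnsen, and S.~Long. Screening with disadvantaged agents. In \emph{FORC}, 2023.
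\bibitem{cohen} L.~Cohen, S.~Sharifi-Malvajerdi, K.~Stangl, A.~Vakilian, and J.~Ziani. Sequential strategic screening. In \emph{ICML}, 2023.
\bibitem{qs} X.~Qiu and L.~Shan. Multi-dimensional test design. arXiv:2502.12264, 2025.
\bibitem{fk19} A.~Frankel and N.~Kartik. Muddled information. \emph{Journal of Political Economy}, 127(4), 2019.
\bibitem{fk22} A.~Frankel and N.~Kartik. Improving information from manipulable data. \emph{Journal of the European Economic Association}, 20(1), 2022.
\bibitem{ps22} E.~Perez-Richet and V.~Skreta. Test design under falsification. \emph{Econometrica}, 90(3), 2022.
\bibitem{ps24} E.~Perez-Richet and V.~Skreta. Score-based mechanisms. arXiv:2403.08031, 2024.
\bibitem{qy} P.~Qian and S.~H.~Yu. Screening AI-equipped applicants. arXiv:2610.34508, 2026.
\bibitem{nz} A.~L.~Nichols and R.~J.~Zeckhauser. Targeting transfers through restrictions on recipients. \emph{American Economic Review}, 72(2), 1982.
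\bibitem{tok} F.~Tokarski. Equitable screening. arXiv:2402.08781, 2024.
\bibitem{rc} J.-C.~Rochet and P.~Chon\'e. Ironing, sweeping, and multidimensional screening. \emph{Econometrica}, 66(4), 1998.
\bibitem{topkis} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.
\end{thebibliography}

\appendix
\section{Appendix}

We begin with the general case, since Proposition~\ref{prop:one} is derived from it.

\subsection{Proofs from Section~\ref{sec:general}}

The function $G$ is nondecreasing and $(1/\rho)$-Lipschitz. For $s,w\in[0,1]$,
\begin{equation}\label{eq:facts}
G(s)\le s,\qquad s=\min\{s,1-\rho\}+\rho G(s),\qquad 1-\rho+\rho w\le1-\rl+\rl w .
\end{equation}

\begin{lemma}[Trimming]\label{lem:trim}
Let $u,v_0:\R^d\to[0,1]$ be measurable and satisfy (A1) and $u\le1-\rl+\rl v_0$. Let $H=u$ on $N$ and $H=G(u)$ on $P$. Then $(u,\min\{v_0,H\})$ is admissible.
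\end{lemma}

\begin{proof}
Put $v=\min\{v_0,H\}$. Let $x\le y$ and $\Delta_m=c_m(y)-c_m(x)$. If $x\in P$, then $y\in P$, and $H(y)-H(x)\le\Delta_A/\rho\le\Delta_B$. If $x\in N$, then $H(y)-H(x)\le u(y)-u(x)\le\Delta_B$. Thus $H-c_B$ is nonincreasing, and so is $v-c_B$.

Condition (A3) and the inequality $v\le u$ are immediate. For the other half of (A2), it suffices to show that $u\le1-\rl+\rl H$. On $N$ this follows from $u\le1$. On $P$, \eqref{eq:facts} gives $u\le1-\rho+\rho G(u)\le1-\rl+\rl G(u)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:reduce}(a)}

The policy is well defined. By (A2), $u\le Q(u,v)\le a_1\le1$. On $P$ we have $a_2\ge v$, because either $S(u)=0$ and $a_2=1$, or $S(u)>0$ and $v\le G(u)=0$. Hence the requirement of Track 2 costs a $B$ candidate at least $r\ge0$, and the subsidy is permitted.

Consider a candidate who has displayed $z$. By construction, Track 1 gives an $A$ candidate $u$ and Track 2 gives a $B$ candidate $v$. Track 1 gives a $B$ candidate
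\[
a_1-\frac{a_1-u}{\rl}=\frac{u-(1-\rl)a_1}{\rl}\le v,
\]
since $a_1\ge Q(u,v)$. If $z\in N$, Track 2 gives an $A$ candidate $v\le u$. If $z\in P$, then for either choice of $(a_2,r)$ it gives her
\[
a_2-\rho(a_2+r-v)=(1-\rho)(1-S(u))+\rho v\le\min\{u,1-\rho\}+\rho G(u)=u .
\]
Missing the requirement gives at most $0$. The best continuation payoffs at $z$ are therefore $u(z)$ and $v(z)$.

By (A1), it is optimal to display $z=x$. Let every candidate do so, with $A$ taking Track 1 and $B$ taking Track 2. Then
\[
\ell_A=K_{FP}Q(u,v)\one_N,\qquad \ell_B=K_{FP}\,v\one_N+K_{FN}S(u)\one_P,
\]
and so $\Lambda=L(u,v)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:reduce}(b)}

Fix an outcome and write $a_m=q_m+b_m$.

\medskip\noindent\textbf{Step 1: Imitation.}
A candidate can refrain from moving, and a subsidy never exceeds the cost incurred. Hence
\begin{equation}\label{eq:I1}
0\le U_m\le a_m .
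\end{equation}
A candidate at $x$ can copy the strategy of a member of her own group at $y\ge x$ for an extra cost of $c_m(y)-c_m(x)$. Thus $U_m-c_m$ is nonincreasing.

A candidate can also copy the member of the other group who has the same features. This produces the same distribution of records, so $U_A\ge a_B-\rho t_B$ and $U_B\ge a_A-t_A/\rl$. Substituting $t_B=a_B+r-U_B$ and $t_A=a_A-U_A$ gives
\begin{align}
U_A&\ge(1-\rho)a_B+\rho(U_B-r),\label{eq:I2}\\
a_A&\ge Q(U_A,U_B).\label{eq:I3}
\end{align}
From \eqref{eq:I1} and \eqref{eq:I2} we get $U_A\ge U_B-\rho r$. Dividing \eqref{eq:I2} by $\rho$ and using $a_B\ge q_B$ gives $U_A/\rho\ge\kappa q_B+U_B-r$. Therefore
\begin{equation}\label{eq:I4}
r\ge(U_B-U_A)_+,\qquad \kappa(1-q_B)+r\ge(U_B+\kappa-U_A/\rho)_+ .
\end{equation}

\medskip\noindent\textbf{Step 2: The pair.}
Put $v_0=\min\{U_B,1\}$ and $u=\min\{U_A,\,1-\rl+\rl v_0\}$. The pair $(u,v_0)$ satisfies (A1), because $\rl c_{B,i}\le c_{A,i}$ for every $i$. Let $(u,v)$ be the admissible pair given by Lemma~\ref{lem:trim}. Define the nonnegative functions
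\[
\xi_A=U_A-u,\qquad \xi_B=U_B-v,\qquad \xi_0=(U_B-1)_+,
\]
and put $\eta=\min\{\nu,K_{FN}/\kappa\}=\min\{\nu,\lambda,C_{FN}/\kappa\}$. We will show that at every point
\begin{align}
\ell_A&\ge K_{FP}Q(u,v)\one_N+\nu\xi_A,\label{eq:lA}\\
\ell_B&\ge K_{FP}\,v\one_N+K_{FN}S(u)\one_P+\eta\xi_B.\label{eq:lB}
\end{align}

\medskip\noindent\textbf{Step 3: Group $A$.}
Suppose first that $\xi_A>0$, so that $u=1-\rl+\rl v_0$. If $U_B\le1$, then \eqref{eq:I3} gives $a_A\ge1+\xi_A/(1-\rl)$. If $U_B>1$, then $u=1$ and $a_A\ge U_A=1+\xi_A$. In both cases $a_A-\xi_A\ge1\ge Q(u,v)$, and $b_A\ge\xi_A$ because $q_A\le1$.

Suppose next that $\xi_A=0$ at a point of $N$. If $v=u$, then $Q(u,v)=u\le a_A$. If $v<u$, then $v=v_0=U_B$, and \eqref{eq:I3} gives $Q(u,v)\le a_A$.

Thus $b_A\ge\xi_A$ everywhere, which proves \eqref{eq:lA} on $P$. On $N$ we also have $a_A-\xi_A\ge Q(u,v)$, and so
\[
\ell_A=C_{FP}q_A+\nu(b_A-\xi_A)+\nu\xi_A\ge K_{FP}Q(u,v)+\nu\xi_A .
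\]

\medskip\noindent\textbf{Step 4: Group $B$ on $N$.}
By \eqref{eq:I1}, $b_B\ge\xi_0$ everywhere. Since $1-\rl+\rl v_0\ge v_0$, on $N$ we have $v=\min\{U_B,1,U_A\}$. Hence $\xi_B\le\xi_0+r$ by \eqref{eq:I4}, and $a_B-\xi_0\ge v_0\ge v$. It follows that
\[
\ell_B\ge K_{FP}(a_B-\xi_0)+\nu\xi_0+\lambda r\ge K_{FP}\,v+\eta\xi_B .
\]

\medskip\noindent\textbf{Step 5: Group $B$ on $P$.}
If $\xi_A>0$, then $u\ge1-\rho+\rho v_0$ by \eqref{eq:facts}. So $S(u)=0$ and $G(u)\ge v_0$, which gives $\xi_B=\xi_0$. Then \eqref{eq:lB} follows from $\ell_B\ge\nu b_B\ge\nu\xi_0$.

If $\xi_A=0$, we use $v=\min\{U_B,G(u)\}$. Considering $u\le1-\rho$ and $u>1-\rho$ separately shows that
\[
(U_B+\kappa-u/\rho)_+=\kappa S(u)+(U_B-G(u))_+=\kappa S(u)+\xi_B .
\]
By \eqref{eq:K} and \eqref{eq:I4},
\[
\ell_B\ge\frac{K_{FN}}{\kappa}\big(\kappa(1-q_B)+r\big)\ge K_{FN}S(u)+\eta\xi_B .
\]

\medskip
This proves \eqref{eq:lA} and \eqref{eq:lB}. Subtract $\theta_AU_A$ and $\theta_BU_B$ from them and integrate. This gives (b) with $\delta=\min\{\nu-\theta_A,\eta-\theta_B\}$, which is positive by \eqref{eq:standing}.

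Parts (a) and (b) together show that $\inf\Lambda=\inf L$. So every minimizer of $L$ yields an equilibrium. Conversely, in an equilibrium the pair from (b) minimizes $L$, with $U_A=u$ $\mu_A$-a.e.\ and $U_B=v$ $\mu_B$-a.e. \qed

\subsubsection{Proof of Theorem~\ref{thm:lattice}}

Write $f=(u,v)$, and let $\vee$ and $\wedge$ denote the pointwise maximum and minimum in both components. Each inequality in (A1)--(A3) bounds one value by a continuous nondecreasing function of another. Admissible pairs are therefore closed under $\vee$, $\wedge$, and pointwise limits. The pair $(0,0)$ is admissible.

The integrands of $L$ are bounded sums of a function of $u(x)$ and a function of $v(x)$. Hence
\begin{equation}\label{eq:mod}
L(f\vee g)+L(f\wedge g)=L(f)+L(g),
\end{equation}
and $L$ is continuous under pointwise limits by bounded convergence.

Let $L^*=\inf L$. By \eqref{eq:mod},
\[
L(f\vee g)-L^*\le(L(f)-L^*)+(L(g)-L^*),
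\]
and the same bound holds for $f\wedge g$. Choose $f_n$ with $L(f_n)\le L^*+2^{-n}$. Then $L(\sup_{j\ge n}f_j)\le L^*+2^{1-n}$, so $\limsup_nf_n$ is a minimizer. The same bounds show that countable suprema and infima of minimizers are minimizers.

Now take minimizers along which $\int(u+v)\,d(\mu_A+\mu_B)$ tends to its supremum over all minimizers, and let $\bar f$ be their pointwise supremum. For any minimizer $g$, the minimizer $\bar f\vee g$ cannot have a larger integral than $\bar f$. So $g\le\bar f$ almost everywhere. A least minimizer is obtained in the same way. By Theorem~\ref{thm:reduce}, these give the candidate-best and candidate-worst equilibria.

Finally, $L^*$ is a finite concave function of $(\theta_A,\theta_B)$, so it is differentiable almost everywhere. For any minimizer, $-(\int u\,d\mu_A,\int v\,d\mu_B)$ is a supergradient. At a point of differentiability, all minimizers therefore have the same two integrals as $\bar f$. Since they lie below $\bar f$, they give the same payoffs. \qed

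\subsubsection{Proof of Corollary~\ref{cor:lp}}

Use variables $u(x),v(x)\in[0,1]$ at the points of the population, subject to (A1) and (A2). In $L$, replace $S(u)$ by $(v+\kappa-u/\rho)_+/\kappa$. The two expressions agree under (A3), and minimizing the new objective is a linear program of polynomial size. Trimming a solution as in Lemma~\ref{lem:trim} keeps it feasible. It also lowers the objective by $K_{FN}/\kappa-\theta_B>0$ times the decrease in $\int v\,d\mu_B$. So trimming an optimal solution changes no candidate's payoff and enforces (A3).

Extend a trimmed solution to $\R^d$ by
\[
u(x)=\max_{y\ge x}\big(u(y)-c_A(y)+c_A(x)\big)_+,
\]
where $y$ ranges over the population and an empty maximum is $0$. Extend $v$ in the same way using $c_B$. This keeps the original values and satisfies (A1). Conditions (A2) and (A3) pass from $y$ to $x$ because $\rl c_{B,i}\le c_{A,i}\le\rho c_{B,i}$. Hence the optimal solutions of the program give exactly the equilibrium payoffs. A second linear program maximizes total payoff among them. \qed

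\subsection{Proofs from Section~\ref{sec:one}}

\subsubsection{Proof of Proposition~\ref{prop:one}}

Here $\rl=\rho$. For $s\in[0,1]$ let $u_s(x)=\min\{1,(s+c(x-\tau))_+\}$. Take an admissible pair and put $s=u(\tau)$. By (A1), $u\ge u_s$ on $N$ and $u\le u_s$ on $P$.

On $N$, the quantity $p_AQ(u,v)+p_Bv$ is linear in $v\in[0,u]$. It equals $p_Au/(1-\rho)$ at $v=0$ and $u$ at $v=u$. With $\gamma=\min\{1,p_A/(1-\rho)\}$, it follows that
\[
L(u,v)\ge\psi(s):=K_{FP}\,\gamma\int_Nu_s\,d\mathcal D+K_{FN}\,p_B\int_PS(u_s)\,d\mathcal D .
\]
The derivative
\[
\psi'(s)=K_{FP}\,\gamma\,\mathcal D\big([\tau-\tfrac sc,\tau]\big)-\frac{K_{FN}\,p_B}{1-\rho}\,\mathcal D\big([\tau,\tau+\tfrac{(1-\rho-s)_+}{c}]\big)
\]
is continuous and strictly increasing on $[0,1]$. It is negative at $0$ and positive at $1-\rho$. Thus $\psi$ has a unique minimizer $h$, and it is the solution of \eqref{eq:h}.

The pair in the statement attains $\psi(h)$, and it is admissible. If $p_A\ge1-\rho$, it is the trimming of $(u_h,u_h)$. Otherwise it is $(u_h,G(u_h))$, because $G(u_h)=0$ on $N$.

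Any other minimizer has $u(\tau)=h$, so $u\le u_h$ and $v\le G(u_h)$ on $P$. Almost everywhere on $N$ it has $v\le u=u_h$, with $v=0$ if $p_A<1-\rho$. The stated pair is therefore the greatest minimizer. \qed

\subsection{Proofs from Section~\ref{sec:subs}}

\subsubsection{Proof of Corollary~\ref{cor:form}}

In an equilibrium, $\xi_A=0$ and \eqref{eq:lA} is an equality $\mu_A$-a.e. Likewise $\xi_B=0$ and \eqref{eq:lB} is an equality $\mu_B$-a.e. So $\ell_A=0$, and hence $q_A=1$, on $P$. On $N$, Step 4 gives $\ell_B\ge K_{FP}\,v+\lambda r$, so $r=0$.

On $P$, both cases of Step 5 have $\kappa(1-q_B)+r\ge\kappa S(u)$. Therefore
\[
K_{FN}S(u)=\ell_B\ge K_{FN}S(u)+(C_{FN}-K_{FN})(1-q_B)+(\lambda-K_{FN}/\kappa)\,r .
\]
This forces $r=0$ if $\kappa\lambda>C_{FN}$, and $q_B=1$ if $\kappa\lambda<C_{FN}$. If $r>0$, then $\ell_B>0$. Hence $S(u)>0$, and $U_B=v\le G(u)=0$. \qed

\subsubsection{Two comparison lemmas}

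Define
\[
\Phi_1(f)=-E(u),\qquad \Phi_2(f)=\int u\,d\mu_A,\qquad \Phi_3(f)=\int v\,d\mu_B .
\]
Each is nondecreasing in $f$. Dividing $L$ by $K_{FP}$, we see that equilibrium payoffs are the minimizers over admissible pairs of
\[
J_k=F-\sum_{j=1}^3k_j\Phi_j,\qquad k=\frac{(K_{FN},\theta_A,\theta_B)}{K_{FP}} .
\]
Below, $k$ and $k'$ are two such vectors.

\begin{lemma}[Weak comparison]\label{lem:weak}
If $k'\le k$, then the greatest and least minimizers of $J_{k'}$ lie almost everywhere below the greatest and least minimizers of $J_k$, respectively.
\end{lemma}

\begin{proof}
Let $f$ minimize $J_k$ and let $f'$ minimize $J_{k'}$. By \eqref{eq:mod} and the monotonicity of each $\Phi_j$,
\[
0\le J_k(f\vee f')-J_k(f)=J_k(f')-J_k(f\wedge f')\le J_{k'}(f')-J_{k'}(f\wedge f')\le0 .
\]
So $f\vee f'$ minimizes $J_k$ and $f\wedge f'$ minimizes $J_{k'}$. Taking $f$ greatest gives the first claim, and taking $f'$ least gives the second.
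\end{proof}

\begin{lemma}[Strict comparison]\label{lem:strict}
Suppose that $\mu_A$ and $\mu_B$ have Lebesgue densities, that $k'\le k$, and that $k_1'<k_1$. If $f=(u,v)$ minimizes both $J_k$ and $J_{k'}$, then $E(u)=0$.
\end{lemma}

\begin{proof}
The boundary of an upward-closed set meets each line parallel to $(1,\dots,1)$ at most once, so it is Lebesgue-null. In particular, monotone functions on $\R^d$ are Lebesgue measurable, and so are all the functions constructed below.

Put $\bar u=\min\{u,1-\rho\}$, so that $S(u)=1-\bar u/(1-\rho)$. With $e_i$ the $i$th basis vector, let
\[
I_i(\eps)=\int_P\big(\bar u(y)-\bar u(y-\eps e_i)\big)_+\,d\mu_B(y).
\]
The lemma follows from two claims.

\medskip\noindent\textbf{Claim 1:} If $E(u)>0$, then $\liminf_{\eps\downarrow0}\sum_iI_i(\eps)/\eps>0$.

\smallskip
For $y\in P$ define
\[
M(y)=\inf\{u(x)+c_A(y)-c_A(x):x\in N,\ x\le y\},
\]
with $\inf\emptyset=\infty$. By (A1), $M\ge u$. Let $\hat u=u$ on $N$ and $\hat u=\max\{u,\min\{M,1-\rho\}\}$ on $P$.

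The pair $(\hat u,v)$ is admissible. Condition (A1) holds within $P$ because $M-c_A$ is nonincreasing, and from $N$ to $P$ because $\hat u\le M$. Conditions (A2) and (A3) hold because $u\le\hat u\le\max\{u,1-\rl\}$. Passing from $u$ to $\hat u$ leaves $F$ unchanged and lowers no $\Phi_j$. Since $f$ is optimal and $k_1>0$, we must have $E(\hat u)=E(u)$. Thus $M(y)=u(y)$ for $\mu_B$-almost every $y\in P$ with $u(y)<1-\rho$.

If $E(u)>0$, the interior points $y$ of $P$ with $M(y)=u(y)<1-\rho$ therefore have positive $\mu_B$-measure. Fix one, and choose $x^n\in N$ with $x^n\le y$ approaching the infimum. These points stay a positive distance from $y$. Along a subsequence, there are a coordinate $i$ and an $\eps_0>0$ with $y_i-x^n_i\ge\eps_0$. For $\eps<\eps_0$ we have $x^n\le y-\eps e_i$, and (A1) gives
\[
u(y-\eps e_i)\le\lim_n\big(u(x^n)+c_A(y)-c_A(x^n)\big)-\eps c_{A,i}=u(y)-\eps c_{A,i}.
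\]
The claim follows from Fatou's lemma.

\medskip\noindent\textbf{Claim 2:} $I_i(\eps)=o(\eps)$ for each $i$.

\smallskip
For $w\in\{u,\bar u,v\}$ put
\[
w^+=\max\{w,\,w(\cdot+\eps e_i)\},\qquad w^-=\min\{w,\,w(\cdot-\eps e_i)\},
\]
and let $f^\pm=(u^\pm,v^\pm)$. Note that $\bar u^\pm=\min\{u^\pm,1-\rho\}$.

Translation preserves (A1) and (A2). Since $P+\eps e_i\subseteq P$, the pair $f^+$ is admissible. The pair $f^-$ can violate only (A3), and only on the set $T_\eps=\{x\in P:x-\eps e_i\in N\}$. There,
\[
v^--G(u^-)\le G(u)-G(u^-)\le\eps c_{A,i}/\rho .
\]
As $\eps\downarrow0$, the sets $T_\eps$ decrease to a subset of the boundary of $P$. Trimming $f^-$ by Lemma~\ref{lem:trim} therefore changes $J_{k'}$ by $o(\eps)$. The optimality of $f$ now gives
\begin{equation}\label{eq:updown}
J_k(f^+)-J_k(f)\ge0,\qquad J_{k'}(f)-J_{k'}(f^-)\le o(\eps).
\end{equation}

The two perturbations have the same size to first order. Indeed, $0\le w^+-w\le\eps c_{B,i}$ by (A1), and $(w-w^-)(x+\eps e_i)=(w^+-w)(x)$. So for every $g\in L^1(\R^d)$,
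\begin{equation}\label{eq:shift}
\Big|\int(w^+-w)\,g-\int(w-w^-)\,g\Big|\le\eps c_{B,i}\,\|g-g(\cdot+\eps e_i)\|_1=o(\eps),
\end{equation}
by continuity of translation in $L^1$. Up to a constant, $J_{k'}$ is a sum of integrals of $u$, $\bar u$, and $v$ against fixed $L^1$ functions. Hence \eqref{eq:shift} turns the second inequality of \eqref{eq:updown} into $J_{k'}(f^+)-J_{k'}(f)\le o(\eps)$. Subtracting the first inequality gives
\[
\sum_{j=1}^3(k_j-k'_j)\big(\Phi_j(f^+)-\Phi_j(f)\big)\le o(\eps).
\]
All three terms are nonnegative and $k_1>k_1'$. So $\int_P(\bar u^+-\bar u)\,d\mu_B=o(\eps)$. One more use of \eqref{eq:shift} gives $I_i(\eps)=\int_P(\bar u-\bar u^-)\,d\mu_B=o(\eps)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:harm}}

Let $k$ and $k'$ correspond to $\lambda$ and $\lambda'$. By \eqref{eq:K}, $k_1'\le k_1$ and the other coordinates agree. Part (a) follows from Lemma~\ref{lem:weak} and Theorem~\ref{thm:reduce}.

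For (b), the hypothesis is $\min J_{k'}<\min J_k$, which requires $k_1'<k_1$. Let $f=(u,v)$ and $f'=(u',v')$ be the greatest minimizers, and suppose that $E(u)=E(u')$. Since $J_k-J_{k'}=(k_1-k_1')E$, the inequality $J_k(f)\le J_k(f')$ gives $J_{k'}(f)\le J_{k'}(f')$. So $f$ minimizes both functionals, and $E(u)=0$ by Lemma~\ref{lem:strict}. But then the two minima are equal, a contradiction.

Hence $E(u)\ne E(u')$. Together with (a), this gives $u'<u$ on a subset of $P$ of positive $\mu_B$-measure. The two densities are positive on the same set, so this subset also has positive $\mu_A$-measure. \qed

\subsubsection{Proof of Theorem~\ref{thm:help}}

Each change in (a) weakly raises every coordinate of $k$, so Lemma~\ref{lem:weak} applies.

In (b), $K_{FP}$ strictly falls, so $k_1$ strictly rises. Let $(u,v)$ be the greatest minimizer at price $\nu$. By the proof of Corollary~\ref{cor:form}, $\ell_B=K_{FN}S(u)$ almost everywhere on $P$, so the hypothesis gives $E(u)>0$. If no positive mass of candidates gained, the greatest minimizers at the two prices would agree $(\mu_A+\mu_B)$-almost everywhere. Then $(u,v)$ would be optimal at both prices, contradicting Lemma~\ref{lem:strict}. \qed

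\subsubsection{Proof of Proposition~\ref{prop:limits}}

In all three examples $C_{FP}=C_{FN}=1$, there is no cash, and the welfare weights are zero. Masses are left unnormalized. The imitation inequalities of Step 1 remain valid in each variant.

\medskip\noindent\textbf{(a) No lotteries.}
Let $c_A(x)=x$, $c_B(x)=2x$, and $P=[0,\infty)$. Group $B$ has mass $1$ at $0$. Group $A$ has mass $1/8$ at $-1/8$ and mass $2$ at $-1/4$.

Without subsidies, admitting $B$ forces $U_A(0)\ge1/2$ by \eqref{eq:I2}. All of $A$ then has positive payoff and must be admitted. So the learner rejects everyone, and all payoffs are zero.

Now let $\lambda=1$. If $U_A(-1/8)=0$, then $U_A(0)\le1/8$, and the penalty is at least $3/4$ by \eqref{eq:I4}. The learner can instead admit whoever displays $0$ and then $3/4$, with subsidy $1/2$. This has penalty $1/2+1/8<3/4$. The candidates at $-1/8$ therefore have positive payoff in any equilibrium.

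\medskip\noindent\textbf{(b) Different standards.}
Keep the same costs, and let the thresholds be $0$ for $B$ and $1/8$ for $A$. Group $A$ has mass $100$ at $-1/4$ and mass $1$ at $0$. Group $B$ has mass $2$ at $0$ and mass $100$ at $1/4$. Put $u=U_A(0)$, $v=U_B(0)$, and $K=\min\{1,\lambda\}$. By Step 1, the penalty is at least
\[
100(u-\tfrac14)_++100K(\tfrac12-2u)_++\max\{u,2u-v\}+2K(1+v-2u)_+ .
\]
Over $u,v\ge0$, the unique minimizer is $(1/4,0)$ when $\lambda=\infty$, and $(1/4,1/4)$ when $\lambda=1/4$.

Both bounds are attained. In either case, admit whoever displays $1/4$ and then $3/4$. For $\lambda=\infty$, also admit with probability $1/2$ whoever displays $0$ and then $1/4$. For $\lambda=1/4$, offer those who display $0$ a choice between admission with probability $1/4$ for nothing, and certain admission with subsidy $3/4$ for displaying $3/4$. Group $A$ takes the first option and group $B$ the second. Thus subsidies raise the payoff of the $B$ candidates at $0$ from $0$ to $1/4$.

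\medskip\noindent\textbf{(c) Three groups.}
Group $j\in\{1,2,3\}$ has cost $c_j(x)=jx$, groups $2$ and $3$ can be subsidized, and $P=[0,\infty)$. Group $1$ has mass $13/2$ at $-1/8$. Groups $2$ and $3$ have masses $3$ and $1$ at $0$. Put $w=U_1(-1/8)$, so that $U_1(0)\le w+1/8$.

Without subsidies, \eqref{eq:I2} gives $U_2(0)\ge q_3/3$ and $U_1(0)\ge(q_2+U_2(0))/2$. Hence $3q_2+q_3\le6w+3/4$, and the penalty is at least
\[
\tfrac{13}{2}w+4-(6w+\tfrac34)=\tfrac{13}{4}+\tfrac w2 .
\]
The value $13/4$ is attained by admitting with probability $1/4$ whoever displays $0$ and then $1/8$. So $w=0$ in every equilibrium.

Now let $\lambda=1$. If $w=0$, then \eqref{eq:I4} bounds the penalty per candidate below by $3/4$ in group $2$ and by $13/16$ in group $3$, for a total of $49/16$. The learner can instead admit whoever displays $0$ and then $1/2$, pay group $3$ a subsidy of $1/2$, and admit with probability $3/8$ whoever stays at $-1/8$. This has penalty $\frac{13}{2}\cdot\frac38+\frac12=\frac{47}{16}$. So $w>0$ in any equilibrium. \qed

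\end{document}
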